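# On a column-sum proof of the leakage bound for differentially-private mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Differential privacy limits what the answer of a mechanism can reveal about its input. Alvim, Andrés, Chatzikokolakis, Degano and Palamidessi determined this limit exactly, in terms of min-entropy, when the adjacency graph of the inputs is distance-regular or vertex-transitive. Their proof transforms the channel matrix into a symmetric one and then examines a row.

In this paper we examine a column of the original matrix instead. Privacy forces the sum of each column to be at least a fixed multiple of its largest entry, and adding over the columns gives the theorem. The argument takes two lines and uses no matrix transformation, remapping of outputs, or duality. It also shows that the bound holds after every single observation, and it identifies all the channels that attain the bound.

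**Keywords:** Differential privacy, quantitative information flow, min-entropy, Bayes vulnerability.

## 1 Introduction

A statistical database is meant to disclose facts about a population while hiding the records of its members. *Differential privacy* [4] makes this requirement precise: changing one record may change the probability of an answer by a factor of at most $e^\epsilon$. *Quantitative information flow* [11] asks instead how likely an adversary is to guess the secret after seeing the answer.

**The bound.** Alvim et al. [2, Theorem 12] connected the two notions. Suppose the secret is a uniformly chosen vertex of a distance-regular or vertex-transitive graph, with $n_d$ vertices at distance $d$ from any given one. Then no $\epsilon$-differentially-private channel allows the secret to be guessed with probability greater than $1/S$, where $S=\sum_d n_d e^{-\epsilon d}$. Their tight bounds on leakage and utility are consequences of this theorem.

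**Rows vs. columns.** The probability of a correct guess is determined by the column maxima of the channel matrix. Earlier proofs derive a constraint from each row, and such a constraint involves all the maxima at once, with different coefficients. The work then goes into separating them, either by symmetrizing the matrix [2] or by finding a suitable combination of the constraints [5]. A column contains only one of the maxima, so there is nothing to separate.

**Contributions.** The theorem belongs to [2]. We contribute the following.

- We prove it at full strength, including its equality clause, without using any lemma of [2].
- From the same two lines we obtain a bound for each output and a necessary and sufficient condition for equality.
- We deduce the tight bounds on leakage and utility.

Section 2 fixes the definitions and Section 3 presents the argument. Sections 4 and 5 apply it. Section 6 compares it with earlier proofs and credits its ingredients, and Section 7 concludes. The proofs are collected in Appendix A.

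## 2 Preliminaries

### 2.1 Channels and min-entropy

A *channel matrix* $M$ has rows indexed by a set $\mathcal A$ of $n$ inputs and columns indexed by a finite set $\mathcal B$ of outputs. Its entries are non-negative and each row sums to $1$. A prior $\pi$ on $\mathcal A$ defines random variables $A,B$ with joint distribution $p(i,j)=\pi_iM_{i,j}$. The prior and posterior *vulnerabilities* are

$$V(A)=\max_i\pi_i,\qquad V(A|B)=\sum_j\max_i\pi_iM_{i,j}.$$

The *posterior min-entropy* is $H_\infty(A|B)=-\log V(A|B)$, and the *leakage* is $I_\infty(A;B)=\log\big(V(A|B)/V(A)\big)$. Logarithms are in base 2.

We write $m_j=\max_iM_{i,j}$. For the uniform prior, $V(A|B)=\frac1n\sum_jm_j$.

### 2.2 Differential privacy

Let $(\mathcal A,\sim)$ be an undirected graph with shortest-path distance $d$, and let $\epsilon\ge0$. The matrix $M$ is *$\epsilon$-differentially private* if $M_{h,j}\ge e^{-\epsilon}M_{i,j}$ for all $h\sim i$ and all $j$.

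Put $\Phi_{h,i}=e^{-\epsilon d(h,i)}$ if $h$ and $i$ are joined by a path, and $\Phi_{h,i}=0$ otherwise. Applying the definition along a shortest path, when there is one, gives

$$M_{h,j}\ \ge\ \Phi_{h,i}\,M_{i,j}\qquad\text{for all }h,i,j.\tag{1}$$

### 2.3 Graph theory

A graph is *vertex-transitive* if any vertex can be sent to any other by an automorphism. It is *distance-regular* if there are numbers $b_d,c_d$ such that, whenever $d(i,h)=d$, the vertex $h$ has $b_d$ neighbors at distance $d+1$ from $i$ and $c_d$ neighbors at distance $d-1$ from $i$. We need only one standard fact about these graphs.

**Proposition 1.** *In a distance-regular or vertex-transitive graph, the number $n_d$ of vertices at distance $d$ from a vertex $i$ does not depend on $i$.*

For such a graph, therefore, every column of $\Phi$ has the same sum:

$$\sum_h\Phi_{h,i}\ =\ \sum_d n_de^{-\epsilon d}\ =:\ S\qquad\text{for all }i.\tag{2}$$

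## 3 Relating differential privacy and column sums

Throughout this section the graph is distance-regular or vertex-transitive, and $M$ is $\epsilon$-differentially private. The graph need not be connected, and there may be more or fewer outputs than inputs.

### 3.1 The bound on the posterior entropy

Fix a column $j$, and let $i$ be a row where it attains its maximum. By (1) and (2),

$$\sum_hM_{h,j}\ \ge\ \sum_h\Phi_{h,i}\,m_j\ =\ S\,m_j.\tag{3}$$

The entries of $M$ add up to $n$, so summing over $j$ gives

$$n\ \ge\ S\sum_jm_j.\tag{4}$$

For the uniform prior, (4) says that $V(A|B)\le1/S$. This proves the bound of Alvim et al., which we state together with two further consequences of (3).

**Theorem 2.** *Let $(\mathcal A,\sim)$ be distance-regular or vertex-transitive, let $M$ be $\epsilon$-differentially private with $\epsilon\ge0$, and let $A$ be uniform. Then*

$$H_\infty(A|B)\ \ge\ \log\sum_dn_de^{-\epsilon d}.\tag{5}$$

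*Moreover:*

*(i) $p(i|j)\le1/S$ for every input $i$ and every output $j$ of positive probability;*

*(ii) equality holds in (5) if, and only if, every column of $M$ is a non-negative multiple of a column of $\Phi$.*

**Remark 3.** Symmetry enters only through (2). On an arbitrary graph, the same argument gives $V(A|B)\le 1/S$ and part (i), with $S$ taken to be the smallest column sum of $\Phi$.

### 3.2 The case of equality

Part (ii) suggests how to attain the bound. The resulting channel is the instance of the exponential mechanism [10] used in [2].

**Proposition 4.** *The matrix $\Phi/S$ is an $\epsilon$-differentially-private channel matrix, and it attains (5).*

Theorem 12 of [2] also contains a sufficient condition for equality, phrased in terms of the transformation used there. We describe that transformation only in order to recover this clause. First, each column of $M$ is assigned to the first row where it attains its maximum, and the columns assigned to $i$ are added to form column $i$ of an $n\times n$ matrix $M'$. Then $M''$ is formed in one of two ways:

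- in the distance-regular case, $M''_{h,i}$ is the mean of the entries of $M'$ over all pairs at distance $d(h,i)$;
- in the vertex-transitive case, $M''_{h,i}$ is the mean of $M'_{\sigma(h),\sigma(i)}$ over all automorphisms $\sigma$.

The condition in [2] is that $M''=c\,\Phi$, where $c$ is the largest entry of $M''$.

**Proposition 5.** *If $M''=c\,\Phi$ for some constant $c$, then $M$ attains (5).*

The proof compares traces and sums of entries. It does not require $M'$ or $M''$ to be shown private.

## 4 Application to leakage

A database of $u$ individuals, each with one of $v$ values, is a tuple in $(\mathbb Z/v\mathbb Z)^u$. Two databases are adjacent when they differ in exactly one coordinate. On this graph the sum (2) factors over the individuals:

$$S=\big(1+(v-1)e^{-\epsilon}\big)^u.\tag{6}$$

Substituting this in (4) yields Theorem 15 and Proposition 16 of [2].

**Corollary 6.** *For every prior on databases and every $\epsilon$-differentially-private mechanism,*

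$$I_\infty(A;B)\ \le\ u\log\frac{v\,e^\epsilon}{v-1+e^\epsilon}.$$

*The mechanism $\Phi/S$ attains this bound under the uniform prior.*

Fixing all records but one leaves a private channel with $u=1$. Hence the leakage about one individual, given the others, is at most $\log\frac{ve^\epsilon}{v-1+e^\epsilon}$, as in [2, Proposition 22].

## 5 Application to utility

Now let $\mathcal A$ be the set of true answers to a query, two distinct answers being adjacent when they come from adjacent databases. Let $M$ be the channel that adds noise to the true answer. Its *utility* under the identity gain function is the maximum of $\Pr[g(B)=A]$ over all guessing functions $g:\mathcal B\to\mathcal A$. We recover Theorems 28 and 29 of [2].

**Corollary 7.** *If the graph of answers is distance-regular or vertex-transitive and the true answer is uniform, then the greatest utility of an $\epsilon$-differentially-private noise channel is $1/S$. It is attained by $\Phi/S$.*

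Theorem 2(ii) describes all the optimal channels, and they can differ substantially from $\Phi/S$.

**Example 8.** Take the complete bipartite graph $K_{3,3}$ and $\epsilon=\ln2$, so that $S=1+\frac32+\frac24=3$. Give the vertices on one side the rows $(\frac23,\frac16,\frac16)$, $(\frac16,\frac23,\frac16)$ and $(\frac16,\frac16,\frac23)$. Give every vertex on the other side the row $(\frac13,\frac13,\frac13)$. This channel is private, and each of its columns is $\frac23$ times a column of $\Phi$. It is therefore optimal, although it has only three outputs for six inputs.

## 6 Related work

Alvim et al. [2] prove the theorem by passing from $M$ to $M'$ to $M''$, checking at each stage that privacy and vulnerability are preserved. The second stage needs separate arguments for the two classes of graphs, one with intersection numbers and one with the automorphism group. Their Proposition 11 then sums (1) along a row of $M''$. Inequality (3) is the column counterpart of that step. Because it applies to $M$ itself, it makes their Lemmas 7, 8, 9 and 33 unnecessary. Edwards et al. [3] later extended the symmetrization method to arbitrary graphs.

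The closest earlier work, and the shortest earlier route that we know, is that of ElSalamouny, Chatzikokolakis and Palamidessi [5], from which we take the matrix $\Phi$. They call a prior *regular* if $\pi=y\Phi$ for a row vector $y\ge0$, and they bound the utility for such a prior by $\sum_hy_h$. In our own rendering, a self-contained proof of (5) along this route needs (1), (2) and the following steps:

1. Compose $M$ with an optimal guessing function, obtaining a square channel $N$ with $V(A|B)=\sum_i\pi_iN_{i,i}$.
2. Check that $N$ is still private.
3. Derive the row constraints $\sum_i\Phi_{h,i}N_{i,i}\le1$.
4. Show that the uniform prior is regular, with $y_h=1/(nS)$, and combine the constraints with these multipliers.

This route already avoids symmetrization, and it covers priors that we do not treat. When fully expanded for the uniform prior, it rests on the same instances of (1) as our proof. The simplification comes from summing within a column first. That sum is $Sm_j$ wherever the maximum lies, so the auxiliary channel, its privacy check and the multipliers all disappear.

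Summing in this order also gives Theorem 2(i), whose analogue for regular priors is false. For instance, on a single edge with $\epsilon=\ln2$, the prior $(\frac23,\frac13)$ is regular with $\sum_hy_h=\frac23$, yet the channel $\Phi/S$ produces a posterior probability of $\frac45$.

The ingredients of our argument are standard. Inequality (1) is group privacy, and playing it against a total probability mass is the idea behind packing arguments [7]. Laud and Pankova [8] bound the posterior after a single output by using privacy to bound the denominator in Bayes' rule from below. They estimate the distances involved by a common radius. Inequality (3) can be read as that computation with each distance kept exact. Fernandes et al. [6] also view privacy as a constraint on the individual posteriors arising from a uniform prior. We know of no earlier proof of the theorem written as (3) and (4), but we claim no novelty for these ingredients.

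Finally, Aldà and Simon [1] use linear programming to prove that the exponential mechanism minimizes average error under regularity conditions on the graph. The quantity $n/S$ in (4) is also known in geometry, as the magnitude of a homogeneous finite metric space [9].

## 7 Conclusion

The min-entropy bound of Alvim et al. follows from a property of each column of a private channel: its largest entry is at most a fraction $1/S$ of its sum. The symmetry assumptions serve only to make $S$ the same at every vertex. The bounds on leakage and utility, and the description of the optimal channels, all follow from this property.

## A Proofs

None of the proofs below relies on a cited result.

### A.1 Preliminaries (Section 2)

**Proof of Proposition 1.** Let $n_d(i)$ be the number of vertices at distance $d$ from $i$. Automorphisms preserve distances, which settles the vertex-transitive case.

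In the distance-regular case, let $d$ be smaller than the largest finite distance in the graph. Some pair of vertices is at distance $d+1$, so $c_{d+1}\ge1$. Counting the edges between the vertices at distances $d$ and $d+1$ from $i$ gives
$$c_{d+1}\,n_{d+1}(i)=b_d\,n_d(i).$$
Since $n_0(i)=1$, this recurrence determines each $n_d(i)$ independently of $i$. □

### A.2 Relating differential privacy and column sums (Section 3)

**Proof of Theorem 2.** For each $j$ choose $i_j$ with $M_{i_j,j}=m_j$. By (1) and (2),

$$n=\sum_j\sum_hM_{h,j}\ \ge\ \sum_j\sum_h\Phi_{h,i_j}\,m_j=S\sum_jm_j=nS\,V(A|B).$$

Hence $V(A|B)\le1/S$, which is (5).

(i) The prior is uniform, so (3) gives $p(i|j)=M_{i,j}/\sum_hM_{h,j}\le m_j/(Sm_j)=1/S$.

(ii) The displayed inequality holds term by term. Equality therefore forces $M_{h,j}=m_j\Phi_{h,i_j}$ for all $h$ and $j$. Conversely, a column that is $c\ge0$ times a column of $\Phi$ has maximum $c$ and sum $cS$. If every column has this form, then $n=S\sum_jm_j$. □

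**Proof of Proposition 4.** Since $\Phi$ is symmetric, (2) shows that the rows of $\Phi/S$ sum to $1$. Let $h\sim h'$. Either neither vertex is connected to $i$, and $\Phi_{h,i}=\Phi_{h',i}=0$, or both are, and $d(h,i)\le d(h',i)+1$. In both cases $\Phi_{h,i}\ge e^{-\epsilon}\Phi_{h',i}$, so the channel is private. It attains (5) by Theorem 2(ii). □

**Proof of Proposition 5.** By construction, the entries of $M'$ sum to $n$, and its trace is $\sum_jm_j=nV(A|B)$. Both ways of forming $M''$ preserve these two numbers. The first averages within classes of entries, one of which is the diagonal. The second averages copies of $M'$ whose rows and columns have been permuted simultaneously.

The matrix $c\,\Phi$ has sum of entries $cnS$ and trace $cn$. Thus $M''=c\,\Phi$ implies $c=1/S$ and $V(A|B)=c=1/S$. □

### A.3 Application to leakage (Section 4)

**Proof of Corollary 6.** Translations are automorphisms, so the graph is vertex-transitive. The distance between two databases is the number of coordinates in which they differ. In the sum (2), each coordinate therefore contributes a factor $1$ for the one agreeing value and $e^{-\epsilon}$ for each of the other $v-1$ values. This gives (6).

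For any prior, $V(A|B)\le V(A)\sum_jm_j$. By (4) and (6),

$$I_\infty(A;B)\ \le\ \log\sum_jm_j\ \le\ \log\frac{v^u}{(1+(v-1)e^{-\epsilon})^u}\ =\ u\log\frac{v\,e^\epsilon}{v-1+e^\epsilon}.$$

The first inequality is an equality for the uniform prior. The second is an equality for $\Phi/S$, by Proposition 4. □

### A.4 Application to utility (Section 5)

**Proof of Corollary 7.** We have $\Pr[g(B)=A]=\sum_jp(g(j),j)$. Maximizing each term separately shows that the utility equals $V(A|B)$. The claim now follows from Theorem 2 and Proposition 4. □
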